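# An Entrywise Proof of the Fine–Scheinberg Bound for SVM Kernel Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the kernel matrix of a soft margin SVM is replaced by an approximation whose error is positive semidefinite with trace at most $\epsilon$. Fine and Scheinberg showed that the optimal value of the training problem, written as a minimization over the multipliers, then decreases by an amount between $0$ and $c^2l\epsilon/2$. Here $c$ is the penalty parameter and $l$ is the number of support vectors of the perturbed problem. Their proof goes through the largest eigenvalue of the error matrix. We prove the same theorem by summing a linear inequality between the entries of that matrix, with no eigenvalues, factorization, norms or Cauchy–Schwarz inequality. We then show by example that the argument also covers some indefinite errors, for which the estimate behind the original proof is false.

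**Keywords:** Support Vector Machine, Kernel Approximation, Perturbation Bound, Trace, Elementary Proof

## 1. Introduction

Training an SVM on $n$ points requires solving a quadratic program with an $n\times n$ matrix $Q$, which is usually dense. Fine and Scheinberg (2001) proposed replacing $Q$ by a low-rank matrix $\tilde Q$ obtained from an incomplete Cholesky factorization. The error $E=Q-\tilde Q$ is then positive semidefinite, and the factorization stops once its trace is small. Their Theorem 1 converts this stopping rule into a guarantee on the optimal value.

The simplest earlier proof known to us is their own, for whose short form they thank Ramesh Gopinath. It first compares the two objectives at the two minimizers, which reduces the problem to bounding $x^TEx$ at the perturbed minimizer. It then uses

$$
x^TEx\;\le\;\lambda_{\max}(E)\,\|x\|^2\;\le\;\operatorname{tr}(E)\,\|x\|^2 . \tag{1}
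$$

This step rests on the spectral theory of symmetric matrices: the extremal property of the largest eigenvalue, the nonnegativity of the others, and the identity between their sum and the trace.

We keep the comparison of objectives and dispense with (1). Two observations make this possible:

1. An entry of a positive semidefinite matrix is at most the average of the two diagonal entries in its row and column.
2. SVM multipliers are nonnegative, so this entrywise bound can be substituted directly into $x^TEx$. The result is a product of two sums, and the hypotheses bound each of them at sight.

The first observation is standard: it says that squared distances defined by a kernel are nonnegative (see Schölkopf and Smola, 2002). The summed inequality is also familiar. For weights adding up to one it expresses the nonnegativity of a variance, which appears as the dual objective of the minimum enclosing ball problem (Tsang et al., 2005). Our contribution is only to notice that it gives the Fine–Scheinberg theorem, with the exact constant.

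Several related bounds measure the error differently. The closest in method is that of Hsieh et al. (2014), who argue entrywise for a block diagonal approximation and an SVM without bias. Their bound involves the sum of the absolute values of all discarded entries, rather than the trace. Do and Nguyen (2026) allow indefinite errors and bound the change in the objective by $nc^2\|E\|_2/2$, using the spectral norm. Cortes et al. (2010) bound the change in the learned hypothesis in terms of the norm of the error.

Section 2 contains the whole proof, followed by an account of what it uses. Section 3 gives two examples, and Section 4 concludes.

### 1.1 Notation

We follow the notation of Fine and Scheinberg (2001). The vector of labels is $a\in\{-1,1\}^n$, the penalty parameter is $c>0$, and $e$ is the vector of ones. We write $u^i$ for the $i$-th unit vector. The labeled kernel matrix $Q$ and its approximation $\tilde Q$ are real and symmetric, and $E=Q-\tilde Q$. The original and perturbed problems are

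$$
(P)\quad \min_{x\in F}\ f(x)=\tfrac12x^TQx-e^Tx,
\qquad\qquad
(\tilde P)\quad \min_{x\in F}\ \tilde f(x)=\tfrac12x^T\tilde Qx-e^Tx,
$$

where $F=\{x\in\mathbf R^n:\ a^Tx=0,\ 0\le x_i\le c\text{ for all }i\}$. This set is nonempty and compact, so both minima are attained. Let $x^*$ be any minimizer of $(P)$ and $\tilde x$ any minimizer of $(\tilde P)$. The number of support vectors, $l$, is the number of positive components of $\tilde x$.

## 2. Bounding the Change in the Optimal Value

Assume that $E$ is positive semidefinite and $\operatorname{tr}E\le\epsilon$. Evaluating its quadratic form at $u^i$ and at $u^i-u^j$ gives

$$
E_{ii}\ge0,\qquad E_{ij}\le\tfrac12\,(E_{ii}+E_{jj})\qquad\text{for all }i,j. \tag{2}
$$

The components of $\tilde x$ lie in $[0,c]$ and only $l$ of them are nonzero, so

$$
\tilde x^TE\tilde x\;\le\;\sum_{i,j}\tilde x_i\tilde x_j\,\frac{E_{ii}+E_{jj}}2\;=\;\Big(\sum_j\tilde x_j\Big)\Big(\sum_i\tilde x_iE_{ii}\Big)\;\le\;(lc)(c\epsilon). \tag{3}
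$$

Finally, the optimality of $\tilde x$, the inequality $(x^*)^TEx^*\ge0$ and the optimality of $x^*$ give, in this order,

$$
\tilde f(\tilde x)\;\le\;\tilde f(x^*)\;\le\;f(x^*)\;\le\;f(\tilde x)\;=\;\tilde f(\tilde x)+\tfrac12\,\tilde x^TE\tilde x. \tag{4}
$$

Substituting (3) into (4) completes the proof of the theorem.

**Theorem 1 (Fine and Scheinberg, 2001)** *Let $Q-\tilde Q$ be positive semidefinite with trace at most $\epsilon$. Let $x^*$ solve $(P)$, and let $\tilde x$ solve $(\tilde P)$ and have $l$ positive components. Then*

$$
0\;\le\;f(x^*)-\tilde f(\tilde x)\;\le\;\frac{c^2l\epsilon}{2}.
$$

As in the original, nothing is assumed about the rank of $\tilde Q$ or about how it was computed. The left inequality cannot be made strict, since $\tilde Q=Q$ is allowed.

### 2.1 What the proof uses

Line (4) is the comparison made by Fine and Scheinberg. Lines (2) and (3) replace the rest of their argument, and they need only the definition of semidefiniteness and the distributive law.

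There are well-known ways to prove the outer inequality of (1) without eigenvalues. One can factor $E=GG^T$ and apply Cauchy–Schwarz. One can also test $E$ on the vectors $x_ju^i-x_iu^j$ and sum, as in Lagrange's proof of Cauchy–Schwarz. Both routes establish a bound for vectors of arbitrary sign, which the theorem does not need. Our test vectors are fixed, and (2) is a list of linear conditions on $E$ that do not involve the solution.

The upper bound uses semidefiniteness only through (2), and the lower bound uses it only at $x^*$. The same three lines therefore prove the following.

**Corollary 2** *Let $E=Q-\tilde Q$ be symmetric, not necessarily semidefinite, and suppose that it satisfies (2) and $\operatorname{tr}E\le\epsilon$. Then*

$$
f(x^*)-\tilde f(\tilde x)\;\le\;\frac12\Big(\sum_j\tilde x_j\Big)\Big(\sum_i\tilde x_iE_{ii}\Big)\;\le\;\frac{c^2l\epsilon}2 . \tag{5}
$$

*If also $x^TEx\ge0$ for all $x\in F$, then the left-hand side is nonnegative.*

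The middle expression in (5) involves the diagonal of $E$ only at the support vectors. Incomplete Cholesky factorization maintains this diagonal, so the expression can be evaluated in $O(n)$ operations after training. It is not always smaller than the spectral quantity $\frac12\lambda_{\max}(E)\|\tilde x\|^2$, which is at least as good when $E=I$, for instance.

## 3. Examples

Neither example is needed for the proof. The first shows that replacing entries by averages costs nothing in the worst case.

**Example 1** Let $n$ be even, with half of the labels of each sign, and let $0<c\epsilon\le1$. Take $\tilde Q=0$ and $Q=(\epsilon/n)\,ee^T$, so that $E$ is positive semidefinite with trace $\epsilon$. The unique perturbed minimizer is $\tilde x=ce$, and hence $l=n$.

Put $s=e^Tx$, which ranges over $[0,nc]$ on $F$. Then $f=\epsilon s^2/(2n)-s$ is decreasing in $s$ on this interval, so $x^*=ce$ as well. The optimal values differ by exactly $c^2l\epsilon/2$.

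The second example shows that (3) is not a proof of (1) in disguise. It satisfies all the hypotheses of Corollary 2, yet the bound that (1) would give is false.

**Example 2** Let $a=(1,-1,-1)^T$, $c=1/3$, $\tilde Q=I$ and

$$
Q=\begin{bmatrix}3&1&1\\1&1&0\\1&0&1\end{bmatrix},
\qquad
E=\begin{bmatrix}2&1&1\\1&0&0\\1&0&0\end{bmatrix}.
$$

The leading principal minors of $Q$ are $3,2,1$, so both problems are strictly convex. The matrix $E$ is indefinite. However, it satisfies (2), and its entries are nonnegative, so $x^TEx\ge0$ on $F$.

A feasible point has $x_1=x_2+x_3=t$ for some $t\in[0,c]$, and then $x^TEx=4t^2$. For fixed $t$, both objectives are minimized at $x_2=x_3=t/2$, where

$$
\tilde f=\tfrac34t^2-2t,\qquad f=\tfrac{11}4t^2-2t .
$$

Both functions decrease on $[0,1/3]$. Thus $x^*=\tilde x=(c,c/2,c/2)^T$, and the optimal values differ by $2c^2$. This equals the middle expression in (5), and it exceeds $\frac12\operatorname{tr}(E)\|\tilde x\|^2=\frac32c^2$.

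## 4. Concluding Remarks

The original proof is already short, and the simplification here lies mainly in what the reader must know. The upper bound of Fine and Scheinberg follows from the linear inequalities (2) and the box constraints, and its two factors can be read off directly: $lc$ bounds the total weight of the multipliers, and $c\epsilon$ bounds the weighted diagonal error. Like the original theorem, the argument controls objective values only. It leaves open when the two problems have the same support vectors, a question raised by Fine and Scheinberg.
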